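# A Square-Root Law for Passive Sampled-Data Model Matching in Fully Actuated Damped Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we will determine how accurately a sampled-data controller can reproduce a passive continuous-time behaviour when the closed loop has to be passive as well. The plant is a fully actuated linear mechanical system with positive definite mass and damping. The target is a stable, strictly proper, rational, positive-real admittance, and the error is the $\mathcal L_2$-gain from force to velocity mismatch in the kinetic-energy metric. Without the passivity requirement, the optimal error is $O(h)$ as the sampling period $h$ tends to zero. With it, we will show that the optimal error is 1) $O(h)$ if the target has the high-frequency inertia of the plant, 2) of exact order $\sqrt h$ if the target adds inertia and removes none, and 3) bounded away from zero otherwise. The lower bounds cover nonlinear and time-varying controllers with arbitrary sensors and holds. In the second case, we characterize the exact leading constant for linear controllers. For rigid constraints that the damping does not couple to the free motion, we also find the constant over all controllers, which is $\sqrt3/2$ times the linear one. We apply the results to teleoperation, haptic rendering and controller redesign.

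## 1. Introduction

Teleoperators and haptic displays have to meet two requirements. They should be passive, so that they can interact safely with unknown passive operators and environments. They should also be transparent, meaning that they should feel like a prescribed mechanical system (Lawrence, 1993). A digital implementation puts these requirements in conflict, because sampling and holding can generate energy. For instance, a virtual spring $k_v$ and damper $b_v\geqslant0$ on a device with physical damping $b$ are passive only if $b\geqslant k_vh/2+b_v$ (Colgate and Schenkel, 1997).

Much is known about each requirement separately. Passivity of a given linear sampled-data control system (SDCS) can be tested in the frequency domain (Colgate and Schenkel, 1997; Fardad and Bamieh, 2009; Jazayeri and Tavakoli, 2013). It can be enforced by a virtual coupling (Colgate et al., 1995) or by nonlinear energy bookkeeping (Hannaford and Ryu, 2002; Kim and Ryu, 2010). Without a passivity constraint, analogue designs can be discretized optimally (Nagahara and Yamamoto, 2013; Mirkin, 2017). Spin and Donkers (2023), whose work is our starting point, treat both requirements in one dissipativity framework. They synthesize a passive teleoperation controller and, separately, solve $\mathcal H_\infty$ matching problems.

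Less is known when both requirements are imposed. Naghshtabrizi and Hespanha (2006) give a numerical design method for transparency under a stability constraint. Griffiths et al. (2011) derive a Bode-type conflict between performance and passivity for linear time-invariant controllers, and Colonnese and Okamura (2015) analyse particular controllers that render mass. To our knowledge, the least matching error compatible with sampled-data passivity has not been determined, even in its order in $h$.

In this paper, we solve this problem asymptotically for fully actuated, damped linear plants. For a rigid link between master and slave, passivity raises the optimal error from order $h$ to order $\sqrt h$, whichever sensors, hold and algorithm are used. In the simplest case, where a mass $m$ with damping $b$ is to be held at rest, the optimal force-to-velocity gain is asymptotic to
$$
\sqrt{\frac{h}{2bm}}\ \text{ over linear controllers},\qquad \sqrt{\frac{3h}{8bm}}\ \text{ over all controllers}.
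$$
Both values are approached using only position samples and a zero-order hold. The general statements are Theorems 3.1 and 3.2. They rest on the fact that, for fast sampling, every passive controller obeys the energy constraint of a series spring of stiffness $2b/h$.

**Nomenclature.** We write $|x|$ for the Euclidean norm, $|x|_A^2=x^*Ax$ and $\operatorname{He}A=(A+A^*)/2$. For signals, $\|\cdot\|$ is the $\mathcal L_2$-norm, with the interval as a subscript where needed, and $H^1$ is the space of signals with an $\mathcal L_2$ derivative. For matrices, $\|\cdot\|$ is the spectral norm. Transfer functions are real for real $s$, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$-norm. The letter $C$ denotes constants independent of $h$ and of the signals.

A function $E$ is positive real (PR) if it is analytic with $\operatorname{He}E(s)\succeq0$ on $\operatorname{Re}s>0$. Sums and inverses of PR functions are PR. We use three classical facts; see Gesztesy and Tsekanovskii (2000) for the representation behind the first two.

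* **(F1)** If $E$ is PR and $sE(s)\to D$ as $s\to+\infty$, then $E(s)=\int(s-i\omega)^{-1}d\mu(\omega)$ for a nonnegative definite matrix measure $\mu$ of total mass $D$. In particular, $E=PEP$, where $P$ is the orthogonal projection onto the range of $D$.
* **(F2)** If $E$ is PR, then so is $E(s)-s\lim_{x\to+\infty}E(x)/x$.
* **(F3)** If $H(z)$ is analytic with $\operatorname{He}H\succeq0$ on $|z|>1$, including infinity, then $\sum_{k<N}x_k^\top(Hx)_k\geqslant0$ for all $x$ and $N$ (Carathéodory–Toeplitz).

## 2. Matching Problem Formulation

We consider the plant
$$
M\dot v+Bv+Kq+Gv=w-u,\qquad \dot q=v, \tag{1}
$$
which starts at rest. Here $q,v,w,u\in\mathbb R^n$ are the position, velocity, external force and control force. The matrices $M$ and $B$ are symmetric positive definite, and $K$ is arbitrary. The stable, strictly proper rational system $G$ models internal dynamics and may be zero.

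We measure velocities in the kinetic-energy metric and forces in its dual. That is, we multiply $q,v$ by $M^{1/2}$ and $w,u$ by $M^{-1/2}$. This preserves the power $w^\top v$, so we take $M=I$ until Section 4.

Let $t_k=kh$ and $\mathcal I_k=(t_k,t_{k+1}]$.

**Definition 2.1.** A *controller* is a map $w\mapsto u$ between locally square-integrable signals such that $u$ on $\mathcal I_k$ depends only on $w$ on $[0,t_k]$. It is *linear* if this map is linear. It is *standard* if $u$ is constant on each $\mathcal I_k$ and is computed from the samples $q(t_j)$, $j\leqslant k$, by a finite-dimensional time-invariant recursion.

Every deterministic feedback law that receives new information only at the instants $t_k$ is a controller in this sense. This includes force and velocity sensing, analogue prefilters and generalized holds. Our lower bounds use this wide class, while all controllers that we construct are standard.

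**Definition 2.2.** A controller is *passivating* if there is a $\beta\geqslant0$ such that $\int_0^tw^\top v\geqslant-\beta$ for all $w$ and $t$.

The passivating controllers that we construct have $\beta=0$. There is no feedthrough from $w$ to $v$, so the regularity condition $M_2\succ0$ of Spin and Donkers (2023) fails for this supply function.

The *target* is a stable, strictly proper, rational PR function $T$ from force to velocity. The *error* of a controller is the least $\gamma\in[0,\infty]$ such that
$$
\|v-Tw\|_{[0,t]}\leqslant\gamma\|w\|_{[0,t]}\quad\text{for all }w\text{ and }t. \tag{2}
$$
A finite error implies a finite gain from $w$ to $v$, which is the notion of stability used here. We do not require $q$ to converge to zero, since the target may float freely. We denote by
$$
\gamma_{\rm free}(h)\leqslant\gamma_{\rm pas}(h)\leqslant\gamma_{\rm lin}(h)
$$
the infimal errors over all controllers, all passivating controllers and all linear passivating controllers, respectively. The plant and target stay fixed as $h\to0$.

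The matrix $J=\lim_{s\to\infty}sT(s)=J^\top\succeq0$ is the inverse high-frequency inertia of the target. We define
$$
D=I-J,\qquad \varepsilon=\sqrt{h/2},\qquad p=2/h,
$$
and let $P$ be the orthogonal projection onto the range of $D$. Thus $D\succeq0$ means that the target is in no direction lighter than the plant. Imposing rigid constraints on the plant gives $D=P$.

For $D\succeq0$, let $\kappa$ be the infimum of $\|E\|_\infty$ over all transfer functions
$$
E(s)=\int\frac{d\mu(\omega)}{s-i\omega},\quad \mu\succeq0,\quad \int d\mu=D,\quad\int\omega\,d\mu=0,\quad\int\omega^2d\mu\preceq B. \tag{3}
$$
This number depends only on $D$ and $B$. It will be evaluated in Section 3.5 under a commutation condition.

## 3. Passivity & Matching Error of SDCSs

In this section, we will first show that passivity ties the control force to the energy absorbed so far. We then derive lower bounds from this constraint, synthesize controllers, and combine the two in the main theorems.

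### 3.1 Energy Reserve and the Fast-Sampling Limit

Write $F=Bv+Kq+Gv+u$, so that $\dot v=w-F$, and define the energy reserve
$$
R(t)=\int_0^tw^\top v-\tfrac12|v(t)|^2=\int_0^tF^\top v .
$$
On $\mathcal I_k$, let $F^\circ$ be $u$ plus the value that $Kq+Gv$ would take if $v$ vanished after $t_k$. This force is already determined at time $t_k$. Since the impulse response of $K/s+G$ is bounded by some $c_0$,
$$
\|F-F^\circ-Bv\|_{\mathcal I_k}\leqslant c_0h\|v\|_{\mathcal I_k}. \tag{4}
$$
Balancing a held force against viscous dissipation is familiar from Colgate and Schenkel (1997) and Kim and Ryu (2010). We use it as a necessary condition on every controller.

**Lemma 3.1.** *For a passivating controller, $R(t)\geqslant-\beta$ for all $t$, and*
$$
\int_{\mathcal I_k}|F^\circ|^2_{(B+c_0hI)^{-1}}\leqslant4\big(R(t_k)+\beta\big). \tag{5}
$$

*Proof.* Fix $t\in[t_k,t_{k+1})$. Changing $w$ after $t$ does not change $u$ on $\mathcal I_k$. Hence every $H^1$ continuation of $v$ to $[t,t_{k+1}]$ is produced by the input $w=\dot v+F$. If the continuation ends at zero, passivity gives
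$$
R(t)+\int_t^{t_{k+1}}F^\top v\geqslant-\beta .
$$
These continuations are dense in $\mathcal L_2(t,t_{k+1})$, and the left-hand side is continuous on that space. The inequality therefore holds for every $v$ in it. The choice $v=0$ gives the first claim. The choice $t=t_k$ and $v=-\frac12(B+c_0hI)^{-1}F^\circ$, together with (4), gives (5). $\square$

For $w\in\mathcal L_2$, let $\mathcal C(w)$ be the set of locally $H^1$ signals $v$ with $v(0)=0$ and
$$
|w(t)-\dot v(t)|_{B^{-1}}^2+|v(t)|^2\leqslant2\int_0^tw^\top v\quad\text{for almost all }t. \tag{6}
$$
In words, the supplied energy has to cover both the kinetic energy and the energy of a spring of stiffness $B$ that transmits the force $w-\dot v$.

Inequality (6) implies $|v(t)|\leqslant\int_0^t|w|$. Thus $\mathcal C(w)$ is convex and bounded in $H^1$ on bounded intervals. Weak $\mathcal L_2$ convergence within it implies locally uniform convergence of $v$ and weak convergence of $\dot v$. By weak lower semicontinuity, $\mathcal C(w)$ is closed under such limits.

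**Lemma 3.2.** *Consider a sequence $h\to0$ and passivating controllers with errors at most $(c+o(1))\varepsilon$. Choose $a=a_h>0$ with $\beta_h/(a\varepsilon)^2\to0$. Given $w\in\mathcal L_2$, write the response to the force $a\,w(t/\varepsilon)$ as $a\varepsilon\,v_h(t/\varepsilon)$. Then $(v_h)$ is bounded in $\mathcal L_2$ on bounded intervals, and every weak subsequential limit $v$ satisfies*
$$
v\in\mathcal C(w),\qquad \Big\|v-J\int_0^\cdot w\Big\|_{[0,t]}\leqslant c\|w\|_{[0,t]}\quad\text{for all }t. \tag{7}
$$

*Proof.* The rescaled target is $T_h(s)=T(s/\varepsilon)/\varepsilon$. Its impulse response tends to $J$ locally uniformly. By (2), $\|v_h-T_hw\|_{[0,t]}\leqslant(c+o(1))\|w\|_{[0,t]}$. This gives boundedness and the inequality in (7).

Let $F_h=w-\dot v_h$ and $F_h^\circ$ be the rescaled forces, and put $\rho_h(t)=2\int_0^tw^\top v_h-|v_h(t)|^2$. The rescaled sampling intervals have length $2\varepsilon$. Since $h=2\varepsilon^2$, (5) says that the mean of $|F_h^\circ|^2_{(B+c_0hI)^{-1}}$ over each of them is at most the value of $\rho_h$ at its left endpoint, plus $o(1)$.

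On bounded intervals $\rho_h$ is bounded above, so $F_h^\circ$ is bounded in $\mathcal L_2$. By (4), $F_h-F_h^\circ=O(\varepsilon)$ in $\mathcal L_2$. Hence $v_h$ is bounded in $H^1$. Along the subsequence, $v_h$ and $\rho_h$ converge locally uniformly to $v$ and $\rho=2\int_0^\cdot w^\top v-|v|^2$, and $F_h^\circ$ converges weakly to $w-\dot v$.

Summing over the sampling intervals that meet a given bounded interval and passing to the limit gives $\int|w-\dot v|_{B^{-1}}^2\leqslant\int\rho$ on that interval. This proves (6). $\square$

### 3.2 Lower Bounds

For arbitrary controllers, explicit test forces suffice.

**Lemma 3.3.** *Let $Dx=dx$ with $d>0$ and $|x|=1$, and put $b=x^\top Bx$. Then*
$$
\liminf_{h\to0}\frac{\gamma_{\rm pas}(h)}{\varepsilon}\geqslant\frac{d^2}{\sqrt{12b}}.
$$
*If $d=1$, the right-hand side can be replaced by $\sqrt3/(2\sqrt b)$.*

*Proof.* Suppose that the lower limit $c$ is finite. Apply Lemma 3.2 to $w=fx$ with scalar $f$, and put $y=x^\top v$. By Cauchy–Schwarz,
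$$
\frac{(f-\dot y)^2}{b}+y^2\leqslant2\int_0^tfy,\qquad \Big\|y-(1-d)\int_0^\cdot f\Big\|_{[0,t]}\leqslant c\|f\|_{[0,t]}. \tag{8}
$$
Take $f=1$ on $[0,d/\sqrt b]$. There $y\leqslant t$, so $|1-\dot y|\leqslant\sqrt b\,t$ and
$$
y-(1-d)t\geqslant d\,t-\tfrac12\sqrt b\,t^2\geqslant\tfrac12 d\,t .
$$
Integrating the square gives $c^2\geqslant d^4/(12b)$.

Now let $d=1$. Rescaling time and $y$ by $\sqrt b$ reduces the claim to $b=1$. On the interval where $\theta=t/\sqrt3\in[0,\pi/2]$, take
$$
r=\sin^3\theta,\qquad f=\ddot r+r=2\sin\theta\cos^2\theta,\qquad e=y-\dot r .
$$
We have $r^2+\dot r^2=2\int_0^tf\dot r$ and $f-\dot y=r-\dot e$. Substituting in (8) and dropping $\dot e^2+e^2$ yields
$$
\dot re-r\dot e\leqslant\int_0^tfe. \tag{9}
$$
Put $\Lambda=\cot^3\theta$ and $\lambda=-\dot\Lambda=\sqrt3\cos^2\theta/\sin^4\theta\geqslant0$. Multiply (9) by $\lambda$ and integrate by parts. The boundary terms $\lambda re$ and $\Lambda\int_0^tfe$ vanish at $\theta=\pi/2$. They also vanish as $t\to0$, because $|y|\leqslant\int_0^tf$ gives $e=O(t^2)$. Therefore
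$$
\int\Big(\tfrac{d}{dt}(\lambda r)+\lambda\dot r-\Lambda f\Big)e\leqslant0 .
$$
The bracket equals
$$
-2\cos\theta-\frac{\cos^3\theta}{\sin^2\theta}+\frac{3\cos^3\theta}{\sin^2\theta}-\frac{2\cos^5\theta}{\sin^2\theta}=-2\sin^2\theta\cos\theta=-\tfrac{2}{\sqrt3}\dot r .
$$
Hence $\int\dot re\geqslant0$, and so $\|y\|\geqslant\|\dot r\|$. Finally, $\dot r=\sqrt3\sin^2\theta\cos\theta$, so the symmetry $\theta\mapsto\pi/2-\theta$ gives $\|\dot r\|=\frac{\sqrt3}{2}\|f\|$. $\square$

For linear controllers, convexity of (6) allows us to average out time variation.

**Lemma 3.4.** *If $D\succeq0$, then $\liminf_{h\to0}\gamma_{\rm lin}(h)/\varepsilon\geqslant\kappa$.*

*Proof.* Suppose that the lower limit $c$ is finite. Let $\mathcal S$ be the set of linear operators $E$ on $\mathcal L_2$ of norm at most $c$ such that $J\int_0^\cdot w+Ew\in\mathcal C(w)$ for all $w$. This set is convex and compact in the weak operator topology. It is nonempty, because by Lemma 3.2 it contains a weak limit of the operators $w\mapsto v_h-T_hw$. Its elements are causal, since $|v(t)|\leqslant\int_0^t|w|$ on $\mathcal C(w)$.

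Let $U_\tau$ be the delay by $\tau\geqslant0$. The continuous affine maps $E\mapsto U_\tau^*EU_\tau$ commute and preserve $\mathcal S$. By the Markov–Kakutani theorem, they have a common fixed point. This operator is causal and shift-invariant, so it has a transfer function $E$ with $\|E\|_\infty\leqslant c$. We show that $E$ has the form (3).

Put $Y=J/s+E$. Multiply (6) by $e^{-2\xi t}$, with $\xi>0$, and integrate. Applying Parseval's identity and concentrating the spectrum of $e^{-\xi t}w$ near $\pm\omega$ gives, at $s=\xi+i\omega$,
$$
(I-sY)^*B^{-1}(I-sY)+Y^*Y\preceq\frac{\operatorname{He}Y}{\operatorname{Re}s}. \tag{10}
$$
In particular, $Y$ is PR. Thus $\operatorname{He}E(i\omega)\succeq0$ almost everywhere, and the bounded function $E$ is PR as well.

For real $s>0$, define $\Gamma(s)=s^2(I-sY(s))=s^2(D-sE(s))$. Then (10) implies $\Gamma^\top B^{-1}\Gamma\preceq\operatorname{He}\Gamma$. Since $x^\top\Gamma x\leqslant|x|_B|\Gamma x|_{B^{-1}}$, it follows that $\Gamma$ is bounded and $\operatorname{He}\Gamma\preceq B$.

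Hence $sE(s)\to D$, and (F1) provides a measure $\mu$ of mass $D$ with
$$
\Gamma(s)=\int\frac{s^2(\omega^2-i\omega s)}{s^2+\omega^2}\,d\mu(\omega).
$$
Monotone convergence of the Hermitian part gives $\int\omega^2d\mu\preceq B$. Then $\Gamma(s)/s\to0$ gives $\int\omega\,d\mu=0$. Therefore $c\geqslant\kappa$. $\square$

### 3.3 Controller Synthesis

We identify sequences with piecewise-constant signals and write $\bar x_k$ for the mean of $x$ on $\mathcal I_k$. In particular, $\bar v_k=(q(t_{k+1})-q(t_k))/h$ is available at time $t_{k+1}$. Let $\sigma=p(z-1)/(z+1)$ be the Tustin variable. For stable proper $H$, the filter $H(\sigma)$ is causal with gain $\|H\|_\infty$.

If $x(0)=0$ and $m_k=\frac12(x(t_k)+x(t_{k+1}))$, then
$$
\overline{\dot x}=\sigma m,\qquad \max\{\|x-m\|,\|x-\bar x\|,\|\bar x-m\|\}\leqslant h\|\dot x\|. \tag{11}
$$
Norms in this subsection are taken over $[0,t_N]$. Gain bounds for causal maps extend to other horizons by truncating the input.

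Let $H=C_H(sI-A_H)^{-1}B_H$ be a fixed stable system with state $x$ and input $w$. Averaging its state equation gives $m=(\sigma I-A_H)^{-1}(B_H\bar w+A_H(\bar x-m))$. Since $\|\dot x\|\leqslant C\|w\|$, (11) yields
$$
\|Hw-H(\sigma)\bar w\|\leqslant Ch\|w\|. \tag{12}
$$

This allows us to remove $K$ and $G$. On $\mathcal I_k$, apply
$$
u=\tilde u_k-Kq(t_k)-(z^{-1}G(\sigma)\bar v)_k .
$$
The residual $\mathcal Rv=K(q-q(t_k))+Gv-z^{-1}G(\sigma)\bar v$ is causal. By (12) and boundedness of $sG$, its gain is at most $c_1h$ for some $c_1$. The plant becomes
$$
\dot v=\tilde w-B_hv-\tilde u,\qquad B_h=B-c_1hI,\qquad \tilde w=w-\mathcal Rv-c_1hv. \tag{13}
$$
We have $\int_0^tw^\top v\geqslant\int_0^t\tilde w^\top v$, so a standard controller that is passivating for (13) is passivating for (1). If it has error $\gamma=O(1)$ for (13), then $\|w-\tilde w\|\leqslant2c_1h(\|T\|_\infty+\gamma)\|\tilde w\|$, so its error for (1) is at most $\gamma+O(h)$. We therefore design controllers for (13) and drop the tildes.

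The next lemma turns linear synthesis into interpolation at $s=p$.

**Lemma 3.5.** *For each small $h$, let $Y$ be stable and rational, with $sY\to I$ as $s\to\infty$ and*
$$
Y(p)=(pI+B_h)^{-1},\qquad \|Y\|_\infty+\|sY\|_\infty+h\|s(sY-I)\|_\infty\leqslant C. \tag{14}
$$
*Put $Z=Y^{-1}-sI$. Then $u=(Z(\sigma)-B_h)\bar v$ is a standard linear controller for (13), with error at most $\|Y-T\|_\infty+O(h)$. If $Y$ is PR, it is passivating.*

*Proof.* At $z=\infty$ we have $\sigma=p$ and $Z(p)=B_h$. Hence $u_k$ depends only on $\bar v_0,\dots,\bar v_{k-1}$, as required.

Let $m$ be as in (11) for $x=v$, and put $d=\bar v-m$. Integration by parts gives
$$
d_k=\frac1h\int_{\mathcal I_k}\big(t_k+\tfrac h2-t\big)\dot v\,dt .
$$
The constant $u_k$ drops out, so $\|d\|\leqslant h\|w-B_hv\|$. Averaging (13) gives $\sigma(\bar v-d)=\bar w-Z(\sigma)\bar v$. Consequently,
$$
\bar v=Y(\sigma)\bar w+\sigma Y(\sigma)d,\qquad \overline{\dot v}=\sigma Y(\sigma)\bar w+\sigma(\sigma Y(\sigma)-I)d .
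$$
Also $\|\dot v-\overline{\dot v}\|\leqslant\|w-B_hv\|$. Thus (14) gives $\|\dot v\|\leqslant C(\|w\|+\|v\|)$, and then (11) gives
$$
\|v-Y(\sigma)\bar w\|\leqslant Ch(\|w\|+\|v\|).
$$
For small $h$ this implies $\|v\|\leqslant C\|w\|$. The error bound follows from (12) with $H=T$.

If $Y$ is PR, then $Z$ is PR by (F2). For any $\mathcal L_2$ signal $v$ fed to the controller, Jensen's inequality and (F3) give
$$
\int_0^{t_N}v^\top(B_hv+u)\geqslant h\sum_{k<N}\bar v_k^\top(Z(\sigma)\bar v)_k\geqslant0 .
$$
Applying this to $v$ truncated at time $t$ gives $\int_0^tw^\top v\geqslant\frac12|v(t)|^2$. $\square$

To obtain finite-dimensional controllers, we need rational near-minimizers in (3). Feasible functions exist. Indeed,
$$
\phi(s)=\frac{s+1}{s^2+s+1}=\frac1s-\frac1{s^3}+O(s^{-4})
$$
satisfies $\operatorname{Re}\phi(i\omega)\geqslant(1+\omega^2)^{-2}$, and $\lambda\phi(\lambda s)D$ is feasible for large $\lambda$.

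**Lemma 3.6.** *Let $D\succeq0$ and $c>\kappa$. There is a stable rational PR function*
$$
\Phi(s)=D/s-\Gamma/s^3+O(s^{-4})
$$
*with $\Gamma=\Gamma^\top\prec B$ and $\|\Phi\|_\infty<c$.*

*Proof.* Replacing $\Phi(s)$ by $\lambda\Phi(\lambda s)$ keeps $D$, multiplies the norm by $\lambda$ and divides $\Gamma$ by $\lambda^2$. It therefore suffices to start from a function $E$ in (3) with $\|E\|_\infty<c$ and to make it rational with an arbitrarily small increase in its norm and second moment.

First multiply $\mu$ by $\chi(\omega)=\max(0,1-|\omega|/\Omega)$. Since $\chi$ is $1/\Omega$-Lipschitz, the resulting function $E_1$ satisfies
$$
\|E_1(s)-\chi(\operatorname{Im}s)E(s)\|\leqslant\operatorname{tr}D/\Omega .
$$
Next convolve the measure with a smooth even probability density supported in $[-1/\Omega,1/\Omega]$. This averages vertical translates of $E_1$ and does not increase the norm. The result is continuous on the closed right half-plane and analytic at infinity, with
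$$
E_2=D_2/s+A/s^2-\Gamma_2/s^3+O(s^{-4}).
$$
Here $D_2\preceq D$, and $A=PAP$ is real and skew-symmetric. As $\Omega\to\infty$, we have $D_2\to D$, $A\to0$ and $\Gamma_2\to\int\omega^2d\mu$.

The function $\psi=(s+3)/(s+1)^3=s^{-2}+O(s^{-4})$ satisfies $|\operatorname{Im}\psi(i\omega)|\leqslant C(1+\omega^2)^{-2}$. For small $\eta>0$, put
$$
E_3=(1-\eta)\big(E_2+(D-D_2)\phi-A\psi\big)+\eta D\phi .
$$
Its coefficients of $s^{-1}$ and $s^{-2}$ are $D$ and $0$, and that of $s^{-3}$ is symmetric. For large $\Omega$,
$$
\operatorname{He}E_3(i\omega)\succeq\tfrac\eta2(1+\omega^2)^{-2}D. \tag{15}
$$
The increases in norm and second moment tend to zero as $\Omega\to\infty$ and then $\eta\to0$.

Finally, write $E_3=\sum_{j=1}^3A_j(s+1)^{-j}+f(s)(s+1)^{-4}$. The function $f=PfP$ is analytic in the right half-plane and continuous on its closure, including infinity. It is therefore a uniform limit of real polynomials in $(s-1)/(s+1)$, which can be compressed by $P$. Substituting a close enough polynomial for $f$ preserves the first three coefficients. By (15), it also preserves positive realness. $\square$

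**Lemma 3.7.** *Let $D\succeq0$ and let $\Phi$ be as in Lemma 3.6, with $\Phi=0$ if $D=0$. For small $h$, there is a standard linear passivating controller for (13) with error at most $\varepsilon\|\Phi\|_\infty+O(h)$.*

*Proof.* Write $T=J/s+J_1/s^2+O(s^{-3})$ and $S=-\operatorname{He}J_1$. Then $0\preceq\operatorname{He}T(i\omega)=S/\omega^2+O(|\omega|^{-3})$, so $S\succeq0$. There is a $c_2>0$ such that, for all $\omega$ and all $\tau\in(0,1]$,
$$
\operatorname{He}T(i\omega)\succeq\frac{S}{\omega^2+\tau^{-2}}-\frac{c_2\tau}{1+\omega^2}I. \tag{16}
$$
For $|\omega|\geqslant1$, multiply the expansion by $\omega^2/(\omega^2+\tau^{-2})\leqslant1$ and use $\omega^2+\tau^{-2}\geqslant2|\omega|/\tau$. For $|\omega|\leqslant1$, the first term on the right is at most $\tau^2S$.

Fix $\lambda>0$ with $B-\Gamma-S/(1+\lambda)\succ0$, put $\tau=\lambda/p$, and define
$$
Y_1(s)=\frac1{1+c_2\tau}\Big(T(s)+\varepsilon\Phi(\varepsilon s)-\frac{\tau S}{s+1/\tau}+\frac{\tau(S+c_2I)}{s+1}\Big).
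$$
This function is stable, it is PR by (16), and $sY_1\to I$. Termwise estimates give the norm bounds in (14), as well as $\|Y_1-T\|_\infty\leqslant\varepsilon\|\Phi\|_\infty+O(h)$.

It remains to meet the interpolation condition. Since $\varepsilon^2p=1$,
$$
p^2\big(Y_1(p)-I/p\big)\to J_1-\Gamma+\tfrac{\lambda}{1+\lambda}S .
$$
Hence $N=pI+B_h-Y_1(p)^{-1}$ converges to a matrix with Hermitian part $B-\Gamma-S/(1+\lambda)\succ0$. Choose a fixed $\rho>0$ with $\operatorname{He}N^{-1}\succeq2\rho I$ for small $h$, and put
$$
\Psi(s)=\big(N^{-1}-\rho I+\rho I/s\big)^{-1}.
$$
This function is stable and PR, with $\Psi(1)=N$ and $\|\Psi\|_\infty\leqslant1/\rho$. The identity $\Psi=(s/\rho)(I-(N^{-1}-\rho I)\Psi)$ also gives $\|\Psi(s)\|\leqslant C|s|$ on the right half-plane.

Now set $Y=(Y_1^{-1}+\Psi(s/p))^{-1}$. It is PR and satisfies $Y(p)=(pI+B_h)^{-1}$. Because $\|Y_1\Psi(s/p)\|_\infty=O(h)$, the function $Y=(I+Y_1\Psi(s/p))^{-1}Y_1$ is stable, $Y$ and $sY$ are uniformly bounded, and $\|Y-Y_1\|_\infty=O(h)$. Finally, $s^2(Y_1-Y)=(sY_1)\Psi(s/p)(sY)$ is uniformly bounded. Thus Lemma 3.5 applies. $\square$

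A nonlinear controller can do better by braking with the largest force that its energy reserve permits. The following law belongs to the family of energy-bounding schemes (Kim and Ryu, 2010). Our purpose is to prove that it attains the bound of Lemma 3.3.

**Lemma 3.8.** *Consider the scalar plant $\dot v=w-bv-u$, with $b>0$ and $T=0$, and let $c>\sqrt3/2$. If $bh$ is sufficiently small, there is a standard passivating controller with error at most $c\sqrt{h/(2b)}$.*

*Proof.* Divide time and velocity by $\sqrt{h/(2b)}$. The sampling period becomes $\delta=\sqrt{2bh}$ and the plant becomes $\dot v=w-\frac\delta2v-u$. We have to obtain gain at most $c$.

Fix $\eta\in(0,1/5)$ such that $a=\frac43-5\eta>c^{-2}$. For $r>0$, let $\alpha(v,r)$ be $v/(\eta r)$ clipped to $[-1,1]$, and let $\alpha(v,0)=\operatorname{sign}v$. Starting from $r_0=\bar v_{-1}=0$, use
$$
\alpha_k=\alpha(\bar v_{k-1},r_k),\qquad u_k=\alpha_kr_k,\qquad r_{k+1}=|r_k+\delta\alpha_k\bar v_k|. \tag{17}
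$$
For any signal $v$ fed to this controller,
$$
\int_{\mathcal I_k}v\big(\tfrac\delta2v+u\big)\geqslant\tfrac12\delta^2\bar v_k^2+\delta u_k\bar v_k\geqslant\tfrac12(r_{k+1}^2-r_k^2).
$$
Summing and truncating as in Lemma 3.5 proves passivity.

To bound the gain, define on $r\geqslant0$
$$
V_0(v,r)=\frac49\frac{|v|^3}{r+\eta|v|},\qquad V=(1-\eta)V_0+\eta v^2,
$$
with $V_0(0,0)=0$. The function $V$ is nonnegative, homogeneous of degree two and twice continuously differentiable away from the origin. Its gradient is therefore Lipschitz. Moreover, $V_r\leqslant0$ and $|\nabla V|\leqslant C|v|$. We claim that, with $\alpha=\alpha(v,r)$,
$$
\mathcal H(V):=\tfrac14V_v^2-\alpha rV_v+\alpha vV_r\leqslant-av^2. \tag{18}
$$

By symmetry, assume $v>0$. Put $y=v/(r+\eta v)$ and $\theta=\eta y\leqslant1$. Then
$$
\partial_vV_0=\tfrac43vy(1-\theta/3),\qquad\partial_rV_0=-\tfrac49vy^2 .
$$
If $v\geqslant\eta r$, then $\alpha=1$, $\mathcal H(v^2)\leqslant v^2$, and
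$$
\begin{aligned}
\mathcal H(V_0)/v^2&=\tfrac49y^2\big((1-\theta/3)^2-1\big)-\tfrac43(1-\theta/3)(1-\theta)\\
&\leqslant-\tfrac43+\eta y\big(\tfrac{16}9-\tfrac{20}{81}y^2\big)\leqslant-\tfrac43+2\eta .
\end{aligned}
$$
If $v<\eta r$, then $y<\eta$, so $\mathcal H(V_0)\leqslant\eta^2v^2$, while $\mathcal H(v^2)=(1-2/\eta)v^2$. In both cases, convexity of $\mathcal H$ gives (18). Completing the square yields
$$
V_v(w-\alpha r)+V_r\alpha v\leqslant w^2-av^2. \tag{19}
$$

We now account for sampling. Put $v_k=v(t_k)$ and $V_k=V(v_k,r_k)$. Let $\omega_k=\int_{t_{k-1}}^{t_{k+1}}|\dot v|$, with $v=0$ for negative times. As functions of $v$, the products $r\alpha(v,r)$ and $v\alpha(v,r)$ are Lipschitz with constants $1/\eta$ and $2$, uniformly in $r$. Hence
$$
|u_k-r_k\alpha(v_k,r_k)|\leqslant\omega_k/\eta,\qquad|\alpha_k\bar v_k-v_k\alpha(v_k,r_k)|\leqslant3\omega_k .
$$
Furthermore,
$$
v_{k+1}-v_k=\delta\big(\bar w_k-u_k-\tfrac\delta2\bar v_k\big),\quad r_{k+1}-r_k\geqslant\delta\alpha_k\bar v_k,\quad|r_{k+1}-r_k|\leqslant\delta|\bar v_k| .
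$$
Taylor's formula, the properties of $V$ and (19) give, for $\delta\leqslant1$,
$$
V_{k+1}-V_k\leqslant\delta(\bar w_k^2-av_k^2)+C(\omega_k^2+\delta^2v_k^2).
$$
Since $|v-v_k|\leqslant\omega_k$ on $\mathcal I_k$, it follows that
$$
V_{k+1}-V_k\leqslant\int_{\mathcal I_k}(w^2-av^2)+C\Big(\omega_k^2+\delta\int_{\mathcal I_k}v^2\Big).
$$
Because $|u_k|\leqslant|\bar v_{k-1}|/\eta$, we have $\sum_{k<N}\omega_k^2\leqslant4\delta\|\dot v\|^2\leqslant C\delta(\|w\|^2+\|v\|^2)$. Summing from the zero initial state gives
$$
(a-C\delta)\|v\|^2\leqslant(1+C\delta)\|w\|^2 .
$$
Here $C$ depends only on $\eta$, so the gain is at most $c$ for small $\delta$. $\square$

### 3.4 The Square-Root Law

**Theorem 3.1.** *Consider the plant (1) with $M=I$ and $B\succ0$, and a stable, strictly proper, rational PR target $T$. As $h\to0$, we have $\gamma_{\rm free}(h)=O(h)$, and $\gamma_{\rm free}(h)=\Theta(h)$ if $D\neq0$. Moreover:*

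1. *If $D=0$, then $\gamma_{\rm pas}(h)\leqslant\gamma_{\rm lin}(h)=O(h)$.*
2. *If $D\succeq0$ and $D\ne0$, then $0<\kappa<\infty$ and*
$$
\gamma_{\rm pas}(h)=\Theta(\sqrt h),\qquad\gamma_{\rm lin}(h)=(\kappa+o(1))\sqrt{h/2}.
$$
3. *If $D\not\succeq0$, then $\inf_{h>0}\gamma_{\rm pas}(h)>0$.*

*All upper bounds are achieved by standard linear controllers.*

*Proof.* For $\gamma_{\rm free}$, take
$$
Y=T+\frac D{s+p}+\frac X{(s+p)^2},\qquad X=4p^2\big((pI+B_h)^{-1}-T(p)\big)-2pD .
$$
Since $X=O(p)$, this function satisfies (14) and $\|Y-T\|_\infty=O(h)$. Lemma 3.5 gives the upper bound.

Conversely, $u$ on $\mathcal I_0$ does not depend on $w$, and (2) with $w=0$ forces it to vanish. For a constant input $x$, we then have $v-Tw=tDx+O(t^2)$ on $\mathcal I_0$. Hence $\gamma_{\rm free}(h)\geqslant(\|D\|/\sqrt3-O(h))h$.

Items 1 and 2 follow from Lemmas 3.3, 3.4, 3.6 and 3.7.

For item 3, choose a unit vector $x$ with $x^\top Jx>1$ and apply the constant input $w=ax$, with $a>0$. Lemma 3.1 gives $|v|^2\leqslant2\beta+2a\int_0^t|v|$, so $|v(t)|\leqslant\sqrt{2\beta}+at$. Therefore
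$$
x^\top(Tw-v)(t)\geqslant a\big((x^\top Jx-1)t-Ct^2\big)-\sqrt{2\beta}.
$$
Dividing by $a$ and letting $a\to\infty$ on a short fixed interval gives a positive lower bound that depends only on $T$. $\square$

Item 3 is a sampled-data counterpart of the known obstruction to reducing inertia passively (Colgate and Hogan, 1989).

### 3.5 Special Cases: Explicit Constants

The proof of the first item below composes a PR function with a conformal map. This device is also used to derive sum rules for passive systems (Bernland et al., 2011).

**Theorem 3.2.** *In the setting of Theorem 3.1, let $D\succeq0$ and $D\neq0$.*

1. *We have $\kappa^2\leqslant\lambda_{\max}(B^{-1}D^3)$, with equality if $D$ commutes with $PB^{-1}P$. In particular, equality holds if $D$ has rank one, is a projection, or commutes with $B$.*
2. *If $D$ is a projection that commutes with $B$, then*
$$
\gamma_{\rm pas}(h)=\Big(\frac{\sqrt3}2+o(1)\Big)\kappa\sqrt{h/2},
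$$
*and standard controllers achieve this.*

*Proof.* The semicircle density $\sqrt{4-\omega^2}/(2\pi)$ on $[-2,2]$ has moments $1,0,1$, and its transform is $\phi_*(s)=(\sqrt{s^2+4}-s)/2$. Taking real parts in $1/\phi_*-\phi_*=s$ shows that $|\phi_*|<1$ on the right half-plane.

Write $D=\sum_jd_jx_jx_j^\top$ with $d_j>0$ and orthonormal $x_j$. Then
$$
E(s)=\sum_jc\,\phi_*(cs/d_j)\,x_jx_j^\top
$$
has norm at most $c$ and moments $D$, $0$ and $D^3/c^2$. It is feasible in (3) for $c^2=\lambda_{\max}(B^{-1}D^3)$, which proves the inequality.

Under the commutation condition, choose a unit vector $x$ in the range of $P$ with
$$
Dx=dx,\qquad PB^{-1}Px=\rho x,\qquad d^3\rho=\lambda_{\max}(B^{-1}D^3).
$$
Let $E$ be feasible, with finite norm $c$ and second moment $\Gamma=P\Gamma P\preceq B$. The vector $y=B^{-1}x/\rho$ satisfies $Py=x$, so
$$
\nu:=x^\top\Gamma x=y^\top\Gamma y\leqslant y^\top By=1/\rho .
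$$
The scalar function $e=x^\top Ex$ has positive real part and modulus at most $c$. Hence $g=1/e-e/c^2$ is PR. As $s\to+\infty$,
$$
e=\frac ds-\frac\nu{s^3}+o(s^{-3}),\qquad g=\frac sd+\Big(\frac\nu{d^2}-\frac d{c^2}\Big)\frac1s+o(1/s).
$$
By (F2), the bracket is nonnegative. Thus $c^2\nu\geqslant d^3$, and so $c^2\geqslant d^3\rho$. This proves item 1.

For item 2, let $b$ be the least eigenvalue of $B$ on the range of $P$. Then $\kappa=b^{-1/2}$, and Lemma 3.3 gives the lower bound.

For the upper bound, (F1) gives $T=(I-P)T(I-P)$. The matching problem for (13) therefore splits orthogonally into a problem on $\ker P$ with $D=0$ and scalar problems with zero target and damping at least $b-c_1h$. Apply Lemma 3.7 to the former and Lemma 3.8 to the latter. The combined controller is passivating, and its error is at most the largest error of the blocks. $\square$

## 4. Applications to Control Design

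In this section, we will apply the theorems to three design problems, stated in physical coordinates. The formulas are leading terms as $h\to0$. Because of the kinetic-energy normalization, errors are measured in seconds.

### 4.1 Application to Teleoperation

Consider a master and a slave with masses $m_i$, dampings $b_i>0$ and stiffnesses $k_i\geqslant0$, for $i\in\{\mathrm m,\mathrm s\}$. As the target, we take the two devices joined by a rigid link:
$$
T(s)=\frac{s}{(m_{\rm m}+m_{\rm s})s^2+(b_{\rm m}+b_{\rm s})s+k_{\rm m}+k_{\rm s}}\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
After normalization, $D$ is the projection onto $M^{-1/2}[1\ \ {-1}]^\top$. Theorems 3.1 and 3.2 give
$$
\gamma_{\rm lin}(h)\sim\sqrt{\frac h2\cdot\frac{1/b_{\rm m}+1/b_{\rm s}}{1/m_{\rm m}+1/m_{\rm s}}},
$$
whereas $\gamma_{\rm free}(h)=\Theta(h)$. Halving the error of an optimal passive linear design thus takes four times the sampling rate.

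If $b_{\rm m}/m_{\rm m}=b_{\rm s}/m_{\rm s}$, the optimum over all passivating controllers is asymptotically $\sqrt3/2$ times this value. The devices in Spin and Donkers (2023) have $b_i/m_i=10^{-3}\,\mathrm s^{-1}$. For these devices and the present criterion, $\gamma_{\rm lin}\sim\sqrt{500h}$ and $\gamma_{\rm pas}\sim\sqrt{375h}$, with $h$ in seconds.

### 4.2 Application to Haptic Rendering

Let a device with one degree of freedom, mass $m$ and damping $b$ render a target with high-frequency mass $m_*\in(m,\infty]$. Then $D=1-m/m_*$ and
$$
\gamma_{\rm lin}(h)\sim\Big(1-\frac m{m_*}\Big)^{3/2}\sqrt{\frac{hm}{2b}}.
$$
Taking $T=0$ and dividing $\gamma_{\rm lin}$ and $\gamma_{\rm pas}$ by $m$ gives the two formulas in the introduction. In that case, the controllers (17) asymptotically match the best linear controllers at three quarters of their sampling rate.

### 4.3 Application to Controller Matching

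Suppose that a proper rational continuous-time controller $u=K_{\rm c}(s)v$ makes the map $T$ from $w$ to $v$ stable and passive. This class includes spring-damper couplings. Since $sT\to M^{-1}$, we have $D=0$. For every small $h$, Lemma 3.7 then gives an explicit redesign that is exactly passive and matches the analogue loop to within $O(h)$. The analogue loop need not be strictly passive.

## 5. Conclusion

In this paper, we have determined the asymptotic cost of passivity in sampled-data model matching for fully actuated, damped linear plants. It is governed by the high-frequency inertia of the target. Adding inertia, as a rigid link does, changes the optimal error from order $h$ to order $\sqrt h$. The leading constant for linear controllers is the value of the moment problem (3). For rigid constraints that the damping does not couple to the free motion, the constant over all controllers is exactly $\sqrt3/2$ times the linear one. For the remaining targets in the square-root regime, we have found the order of the nonlinear optimum, and its leading constant remains open.

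## References

Bernland, A., Luger, A. and Gustafsson, M. (2011), 'Sum rules and constraints on passive systems', *J. Phys. A* 44.

Colgate, J.E. and Hogan, N. (1989), 'An analysis of contact instability in terms of passive physical equivalents', *Proc. IEEE ICRA*.

Colgate, J.E. and Schenkel, G.G. (1997), 'Passivity of a class of sampled-data systems: application to haptic interfaces', *J. Robotic Systems* 14.

Colgate, J.E., Stanley, M.C. and Brown, J.M. (1995), 'Issues in the haptic display of tool use', *Proc. IEEE/RSJ IROS*.

Colonnese, N. and Okamura, A.M. (2015), 'M-Width: stability, noise characterization, and accuracy of rendering virtual mass', *Int. J. Robotics Research* 34.

Fardad, M. and Bamieh, B. (2009), 'A necessary and sufficient frequency domain criterion for the passivity of SISO sampled-data systems', *IEEE Trans. Automatic Control* 54.

Gesztesy, F. and Tsekanovskii, E. (2000), 'On matrix-valued Herglotz functions', *Math. Nachr.* 218.

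Griffiths, P.G., Gillespie, R.B. and Freudenberg, J.S. (2011), 'A fundamental linear systems conflict between performance and passivity in haptic rendering', *IEEE Trans. Robotics* 27.

Hannaford, B. and Ryu, J.-H. (2002), 'Time-domain passivity control of haptic interfaces', *IEEE Trans. Robotics and Automation* 18.

Jazayeri, A. and Tavakoli, M. (2013), 'A passivity criterion for sampled-data bilateral teleoperation systems', *IEEE Trans. Haptics* 6.

Kim, J.-P. and Ryu, J. (2010), 'Robustly stable haptic interaction control using an energy-bounding algorithm', *Int. J. Robotics Research* 29.

Lawrence, D.A. (1993), 'Stability and transparency in bilateral teleoperation', *IEEE Trans. Robotics and Automation* 9.

Mirkin, L. (2017), 'Intermittent redesign of analog controllers via the Youla parameter', *IEEE Trans. Automatic Control* 62; arXiv:1510.00184.

Nagahara, M. and Yamamoto, Y. (2013), 'Optimal discretization of analog filters via sampled-data $H^\infty$ control theory', arXiv:1308.0385.

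Naghshtabrizi, P. and Hespanha, J.P. (2006), 'Designing transparent stabilizing haptic controllers', *Proc. American Control Conference*.

Spin, L.M. and Donkers, M.C.F. (2023), 'Sampled-data controller synthesis using dissipative linear periodic jump-flow systems with design applications', arXiv:2304.01878.
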